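# UNPRINCIPLED, BY DIAGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model worlds by infinite binary sequences and priors by countably additive probability measures. Belot has shown that, for each of five simple reductionist theories of chance, no computable prior satisfies a weak form of the Principal Principle or merges with all of the theory's laws. The published argument for the frequentist case runs through algorithmic randomness and learning theory. This paper replaces it by a short construction using the pigeonhole principle and Chebyshev's inequality. Together with Putnam's diagonal argument, this yields every negative entry in Belot's classification. Two of Belot's intermediate propositions, on learning binary expansions, turn out to be false as stated, and a sharp replacement is proved: some computable prior dominates (or merges with) every Bernoulli measure with parameter in $R\subseteq(0,1)$ if and only if $R$ is contained in a uniformly computable list of reals.

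## §1. Introduction.

This paper is about a conflict between two demands on a prior. One is that it should defer to chance, as Lewis's Principal Principle requires [9]. The other is that it should be computable. Belot [1] showed that the two cannot both be met for any of five simple theories on which chances are determined by patterns of events. The conflict persists if we ask only that the prior merge with each law of chance in the long run.

For deterministic laws the reason has been known since Putnam [12]: Nature can consult the prior and produce a bit about which it has doubts. The difficulty lies with coins. If the law says that bits are produced by tossing a coin of bias $r$, then Nature gets to choose $r$, but has no control over the tosses.

Belot reduces coins to the deterministic case. He passes from the prior to its Martin-Löf random sequences, then by a theorem of Porter [11] to a second computable measure, then to the atoms of that measure, and finally to a prediction machine to which Putnam's argument applies. For merging he also uses blind randomness and a theorem of Lehrer and Smorodinsky [8].

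My aim is to show that none of this is needed. Divide the possible biases into many small intervals. The prior must doubt that the frequency in a long run of tosses will land in one particular interval. Nature puts the bias in the middle of that interval, which makes it nearly certain that the frequency will land there, and then repeats the trick inside it. What is offered as new here is this direct proof; the impossibility it establishes is due to Belot and Porter.¹

Section 2 states the theorem and Section 3 proves it. The remaining sections are not needed for that proof. Section 4 concerns Propositions 4.9 and 5.16 of [1], from which the frequentist case was originally derived. These cannot be reproved, since they are false as stated; I give a counterexample and prove corrected versions. Section 5 supplies the positive entries in Belot's classification.

> ¹ The closest earlier result is [11, theorem 3.10], whose argument shows that no computable measure shares a random sequence with every computable Bernoulli measure. It rests on Porter's Theorem 3.7, and so on preservation of randomness and a construction of Kjos-Hanssen [7]. Bienvenu *et al.* [2, after theorem 5] assert that each computable measure is orthogonal to some computable Bernoulli measure. The cardinality argument given there does not by itself make the parameter computable. Nested intervals chosen by effective search are a standard device (the effective Baire category argument), used for another purpose in [2, lemma 6].

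### 1.1. The setting.

a. A *world* is a sequence $S\in2^\omega$, with $n$th bit $S(n)$ and first $n$ bits $S{\restriction}n$. For a string $\sigma$, $[\![\sigma]\!]$ is the set of worlds that begin with $\sigma$. An event is *finitely determined* if it is a finite union of such sets.

b. Measures are countably additive Borel probability measures on $2^\omega$. We abbreviate $\mu([\![\sigma]\!])$ to $\mu(\sigma)$, and for a bit $b$ we write $\mu(b\mid\sigma)$ for $\mu(\sigma b)/\mu(\sigma)$. A *prior* is a measure with $\mu(\sigma)>0$ for every $\sigma$.

c. A real is *computable* if an algorithm approximates it to any requested accuracy. A measure $\mu$ is computable if one algorithm does this for all the $\mu(\sigma)$. For a computable prior we can likewise approximate $\mu(A\mid\sigma)$, given $\sigma$ and a finitely determined $A$. So any true strict inequality between such a probability and a rational can be verified in finite time.

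d. The measure $\delta_S$ is concentrated on the world $S$. Under the *Bernoulli measure* $\nu_r$, the bits are independent and each is 0 with probability $r$. If $F$ is the relative frequency of 0's in $N$ specified positions, Chebyshev's inequality gives
$$\nu_r(|F-r|\ge\varepsilon)\le\frac1{4N\varepsilon^2}.\tag{1}$$

## §2. Chance and credence.

The definitions are those of [1]. A *theory of chance* is a partial map $L$ from worlds to measures. The measures in its image are its *laws*. The *chance hypothesis* of a law $\lambda$ is $\Lambda=L^{-1}(\lambda)$, which is required to be Borel with $\lambda(\Lambda)>0$.

**Example 2.1** (The five theories). In each case, worlds not mentioned receive no law.²

- *Super-Determinism* assigns $\delta_S$ to each $S$.
- *Computable Super-Determinism* does so for computable $S$.
- *Basic Frequentism* assigns $\nu_r$ to each world in which 0's have limiting relative frequency $r$.
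- *Computable Frequentism* does so for computable $r$.
- The *Toy Best System Theory* follows Computable Super-Determinism on computable worlds and Computable Frequentism on the rest.

**Definition 2.2.** A prior $\mu$ *merges* with $\lambda$ if, for $\lambda$-almost every $S$,
$$\sup_{A\text{ Borel}}|\mu(A\mid S{\restriction}n)-\lambda(A\mid S{\restriction}n)|\to0.$$
It *weakly merges* with $\lambda$ if $|\mu(0\mid S{\restriction}n)-\lambda(0\mid S{\restriction}n)|\to0$ for $\lambda$-almost every $S$.

Clearly merging implies weak merging.

**Definition 2.3.** Relative to a theory $L$, a prior $\mu$ satisfies:

- the *Chance–Credence Principle* (CCP) if $\mu(\Lambda)>0$ and $\mu(\cdot\mid\Lambda)=\lambda$ for each law $\lambda$ with chance hypothesis $\Lambda$;
- M-CCP if it merges with each law;
- WM-CCP if it weakly merges with each law.

Belot writes CCCP, M-CCCP, and WM-CCCP for these principles with the added demand that $\mu$ be computable. The following collects all of the negative entries in his classification [1, sec. 6].

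**Theorem 2.4** (Belot).

(a) *No prior satisfies CCP, M-CCP, or WM-CCP for Super-Determinism. No computable prior satisfies any of them for Computable Super-Determinism or for the Toy Best System Theory.*

(b) *No prior satisfies CCP or M-CCP for Basic Frequentism. No computable prior satisfies either of them for Computable Frequentism.*

> ² I allow $r=0$ and $r=1$, for which $\nu_r$ is concentrated on a constant sequence. Nothing below changes if these frequencies are taken to determine no law.

## §3. Two diagonals.

Given a prior, we construct one deterministic law and one coin that defeat it. The first construction is Putnam's.

**Proposition 3.1.** *For each prior $\mu$ there is a world $S$, computable if $\mu$ is, such that $\mu(S(n+1)\mid S{\restriction}n)<2/3$ for all $n\ge0$.*

*Proof.* One of the two possible next bits always has conditional probability at most $1/2$. So we can append a bit of conditional probability less than $2/3$. If $\mu$ is computable, we find one by approximating both probabilities. □

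**Proposition 3.2.** *For each prior $\mu$ there are a number $r\in(0,1)$, computable if $\mu$ is, and events $A_1,A_2,\ldots$ such that*
$$\mu(A_k)\to0\qquad\text{and}\qquad\nu_r(A_k)\to1.$$

*Proof.* Let $I_0=[0,1]$. Given $I_{k-1}$, cut it into $k+1$ disjoint intervals of equal length $3\ell$. Let $F$ be the relative frequency of 0's among the first $\lceil k/\ell^2\rceil$ bits. The $k+1$ events $\{F\in J\}$, one for each piece $J$, are disjoint. So we can choose $J$ with $\mu(F\in J)<1/k$. Let $A_k=\{F\in J\}$ and let $I_k$ be the closed middle third of $J$.

The intervals $I_k$ shrink to a point $r\in(0,1)$. Since $r\in I_k$, at stage $k$ we can have $F\notin J$ only if $|F-r|\ge\ell$. So (1) gives $\nu_r(A_k)\ge1-1/(4k)$.

All endpoints are rational and each event $\{F\in J\}$ is finitely determined. So if $\mu$ is computable, we can find $J$ by approximating the $k+1$ probabilities until one is seen to be less than $1/k$. The intervals $I_k$ then compute $r$. □

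*Proof of Theorem 2.4.* Let $\mu$ be a prior.

(a) Take $S$ from Proposition 3.1. The measure $\delta_S$ is a law of Super-Determinism, and of the other two theories if $\mu$ is computable. Since $\mu(S{\restriction}n)\le(2/3)^n$, we have $\mu(\{S\})=0$. So conditioning $\mu$ on an event of positive probability never yields $\delta_S$, and CCP fails. Along $S$, the probabilities that $\mu$ and $\delta_S$ give to the next bit always differ by more than $1/3$. So WM-CCP and M-CCP fail.

(b) Take $r$ and the $A_k$ from Proposition 3.2. The measure $\nu_r$ is a law of Basic Frequentism, and of Computable Frequentism if $\mu$ is computable. For any event $B$ with $\mu(B)>0$,
$$\mu(A_k\mid B)\le\mu(A_k)/\mu(B)\to0.$$
Since $\nu_r(A_k)\to1$, we cannot have $\mu(\cdot\mid B)=\nu_r$. So CCP fails. Now take $B=[\![\sigma]\!]$. We have $\nu_r(A_k\mid\sigma)\to1$, because $\nu_r(\sigma)>0$. Hence for *every* string $\sigma$,
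$$\sup_A|\mu(A\mid\sigma)-\nu_r(A\mid\sigma)|=1.$$
So M-CCP fails. □

**Remark 3.3.** The proof never looks at which worlds receive which laws. So the argument for (b) excludes computable priors satisfying CCP or M-CCP for any theory whose laws include every $\nu_r$ with computable $r\in(0,1)$. In particular, the Toy Best System Theory fails these two tests on account of its coins alone.

## §4. Which coins can be learned?

No computable prior can handle all computable coins. Belot's argument also addresses the question of which families of coins can be handled.

**Definition 4.1.** A prior $\mu$ *dominates* $\lambda$ if $\mu\ge c\lambda$ for some $c>0$. A list $x_1,x_2,\ldots$ of reals is *uniformly computable* if one algorithm, given $j$, approximates $x_j$ to any requested accuracy. An *extrapolating machine* is a total computable map $m$ from strings to bits. It *NV-learns* $S$ if $m(S{\restriction}n)=S(n+1)$ for all but finitely many $n$.

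Propositions 4.9 and 5.16 of [1] concern a family of Bernoulli measures with computable parameters. They say that if a computable prior is a mixture giving positive weight to each of them, or merges with each of them, then one extrapolating machine NV-learns the binary expansions of all the parameters.³ By [1, corollary 4.16], this conclusion amounts to saying that the *expansions* lie in a uniformly computable list of sequences. What is true is that the *parameters* lie in a uniformly computable list of reals.

> ³ Computability of the prior is omitted from the statement of Proposition 4.9, but is used in its proof.

### 4.1. Lists of reals.

For the easy direction we need a special case of the theorem of Blackwell and Dubins [3].

**Lemma 4.2.** *If $\mu$ is a prior, $\mu(\Lambda)>0$, and $\mu(\cdot\mid\Lambda)=\lambda$, then $\mu$ dominates $\lambda$ and merges with it.*

*Proof.* Clearly $\mu\ge\mu(\Lambda)\lambda$. If $\lambda(\sigma)>0$, then $\mu(\cdot\mid\sigma)$ is a mixture in which $\lambda(\cdot\mid\sigma)$ has weight $\mu(\Lambda\mid\sigma)$. So the two differ on any event by at most $1-\mu(\Lambda\mid\sigma)$. Lévy's zero–one law says that $\mu(\Lambda\mid S{\restriction}n)\to1$ for $\mu$-almost every $S\in\Lambda$, hence for $\lambda$-almost every $S$. □

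The idea for the other direction is that, after suitable evidence, the prior's median forecast of the frequency reveals the bias.⁴

**Proposition 4.3.** *For $R\subseteq(0,1)$, the following are equivalent:*

i) *$R$ is contained in a uniformly computable list of numbers in $[0,1]$.*

ii) *Some computable prior dominates $\nu_r$ for every $r\in R$.*

iii) *Some computable prior merges with $\nu_r$ for every $r\in R$.*

*Proof.* Assume (i), with list $x_1,x_2,\ldots$. We may suppose that $1/2$ is on the list. Then $\mu=\sum_j2^{-j}\nu_{x_j}$ is a prior. It is computable, because $\nu_x(\sigma)$ is a polynomial in $x$ and the terms after the $j$th contribute at most $2^{-j}$. Let $r\in R$ and let $\Lambda$ be the event that the limiting frequency of 0's is $r$. By the strong law of large numbers, $\nu_x(\Lambda)$ is 1 if $x=r$ and is 0 otherwise. So $\mu(\cdot\mid\Lambda)=\nu_r$, and Lemma 4.2 gives (ii) and (iii).

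Now let $\mu$ be a computable prior witnessing (ii) or (iii).

(1) For each $r\in R$ there is a string $\sigma$ such that
$$\mu(A\mid\sigma)\ge\nu_r(A\mid\sigma)-\tfrac14\quad\text{for all finitely determined }A.\tag{2}$$
Under (iii), take a long initial segment of a world along which merging occurs. Under (ii), let $c=\inf_\tau\mu(\tau)/\nu_r(\tau)>0$ and choose $\sigma$ with $\mu(\sigma)\le\frac43c\,\nu_r(\sigma)$. Since $\mu\ge c\nu_r$ on finitely determined events, we get $\mu(A\mid\sigma)\ge\frac34\nu_r(A\mid\sigma)$, which implies (2).

(2) For any string $\sigma$ and any $n\ge0$, let $F$ be the relative frequency of 0's in the $4^{n+1}$ positions following the first $|\sigma|$. Search among the possible values of $F$ for a number $q_n=q_n(\sigma)$ with
$$\mu(F\le q_n\mid\sigma)>\tfrac13\qquad\text{and}\qquad\mu(F\ge q_n\mid\sigma)>\tfrac13.$$
The search always halts, since a median makes both probabilities at least $1/2$.

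Suppose that $\sigma$ and $r$ satisfy inequality (2). By Chebyshev's inequality,
$$\mu(|F-r|\le2^{-n}\mid\sigma)\ge\tfrac{15}{16}-\tfrac14>\tfrac23.$$
So this event meets both $\{F\le q_n\}$ and $\{F\ge q_n\}$. It follows that $|q_n-r|\le2^{-n}$.

(3) For each $\sigma$, let $x_\sigma=\lim q_n$ if $|q_{n+1}-q_n|\le2^{1-n}$ for all $n$. Otherwise let $x_\sigma=q_m$, where $m$ is the first index at which this bound fails. The $x_\sigma$ are uniformly computable: checking the indices below $n$ either reveals $x_\sigma$ exactly or shows that $|x_\sigma-q_n|\le2^{2-n}$. If $\sigma$ and $r$ satisfy inequality (2), then the bound never fails and $x_\sigma=r$. So the list of the $x_\sigma$ contains $R$. □

> ⁴ This is a relative of the majority-vote argument of de Leeuw *et al.* [4]. V'yugin [14, theorem 1] uses such a vote to compute a single statistical parameter. Medians help here because the search for one halts even when the evidence is unsuitable, and this is what produces a uniform list. The mixture used for the easy direction is that of [1, proposition 4.19].

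### 4.2. Lists of digits.

Approximations to a real do not uniformly determine its digits, as Turing [13] and Mostowski [10] pointed out. The following example exploits that fact.

**Example 4.4.** Let $\varphi_1,\varphi_2,\ldots$ be a standard enumeration of the partial computable maps from strings to bits. For each $e$, build a sequence $S_e$ as follows. Let $\sigma_0$ be empty. Given $\sigma_i$, run $\varphi_e$ on it.

- If it halts after $t\ge1$ steps with output 0, let $\sigma_{i+1}=\sigma_i10^t$.
- If it halts after $t\ge1$ steps with output 1, let $\sigma_{i+1}=\sigma_i01^t$.
- If it never halts, let $S_e=\sigma_i1000\ldots$.

If the third case never arises, let $S_e$ be the union of the $\sigma_i$. Either way $S_e$ is computable. Let $x_e\in(0,1)$ be the number with binary expansion $S_e$.

The $x_e$ are uniformly computable. Given $e$ and $n$, follow the construction until reaching a $\sigma_i$ that has length at least $n$, or on which $\varphi_e$ fails to halt within $n$ steps. In the latter case $S_e$ begins with $\sigma_i10^n$ or $\sigma_i01^n$. In both cases $x_e$ is within $2^{-n}$ of the number with expansion $\sigma_i1000\ldots$.

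So the proof of Proposition 4.3 supplies a computable prior that is a mixture giving positive weight to every $\nu_{x_e}$ and that merges with each of them. But every extrapolating machine is some total $\varphi_e$. For that $e$, the sequence $S_e$ is the only binary expansion of $x_e$, and $\varphi_e$ mispredicts the bit following each $\sigma_i$. So no extrapolating machine NV-learns expansions of all the $x_e$. This refutes Propositions 4.9 and 5.16 of [1].

The trouble lies in step (2) of the proof of Proposition 4.9. Porter's Theorem 3.7 is stated for a measure on $[0,1]$, but is applied there as if it gave a computable measure on binary expansions. The learning-theoretic conclusion can be restored by moving the origin.⁵

**Corollary 4.5.** *Suppose that a computable prior dominates every $\nu_r$ with $r\in R\subseteq(0,1)$, or merges with every such $\nu_r$. Then there are a computable real $\alpha$ and an extrapolating machine that NV-learns the binary expansion of the fractional part of $r+\alpha$, for every $r\in R$.*

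*Proof.* Take a list $x_1,x_2,\ldots$ from Proposition 4.3. The numbers $d-x_j$, with $d$ a dyadic rational, form a uniformly computable list $y_1,y_2,\ldots$. Starting with $[0,1]$, at stage $k$ approximate $y_k$ well enough to pass to a closed outer third of the current interval that omits $y_k$. These intervals shrink to a computable $\alpha$.

No $x_j+\alpha$ is dyadic, so approximation determines its digits, uniformly in $j$. Interleave these digit sequences with an effective list of the eventually zero sequences, so that every string begins some listed sequence. Let the machine predict in accordance with the first listed sequence that fits the data. When it is shown a listed sequence, each error permanently eliminates an earlier entry. So it makes only finitely many errors. □

> ⁵ Choosing cut points by diagonalization so as to avoid troublesome values is a familiar device; see Hoyrup and Rojas [6]. The prediction method is Gold's identification by enumeration [5].

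## §5. Scorecard.

The table records which priors satisfy each principle. It combines the two tables of [1, sec. 6].

| | CCP | M-CCP | WM-CCP |
|---|---|---|---|
| Super-Determinism | None | None | None |
| Computable Super-Determinism | Only uncomputable ones | Only uncomputable ones | Only uncomputable ones |
| Basic Frequentism | None | None | Some computable ones |
| Computable Frequentism | Only uncomputable ones | Only uncomputable ones | Some computable ones |
| Toy Best System Theory | Only uncomputable ones | Only uncomputable ones | Only uncomputable ones |

Every non-existence claim here is part of Theorem 2.4. For the existence claims, the priors used in [1] suffice.

*The three theories with countably many laws.* List the distinct laws as $\lambda_1,\lambda_2,\ldots$ and put $\mu=\sum_k2^{-k}\lambda_k$. This is a prior, since the laws include either $\nu_{1/2}$ or every $\delta_S$ with $S$ computable. Each law gives probability one to its own chance hypothesis. This is immediate for $\delta_S$. For $\nu_r$ with $0<r<1$ it follows from the strong law and the fact that countable sets are $\nu_r$-null. Since the hypotheses are disjoint, $\mu$ satisfies CCP. By Lemma 4.2 it also satisfies M-CCP, and hence WM-CCP.

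*The two frequentist theories.* Take the computable prior given by Laplace's rule: $\mu(0\mid\sigma)=(z+1)/(n+2)$ when $\sigma$ has $n$ bits, of which $z$ are 0. By the strong law, $\mu(0\mid S{\restriction}n)\to r$ for $\nu_r$-almost every $S$. So $\mu$ satisfies WM-CCP for both theories.

## §6. Conclusion.

The conflict between computability and deference to chance has the same source for coins as for deterministic laws. A prior must doubt one of any sufficiently many exclusive possibilities, and if the prior is computable then a machine can find one that it doubts. For deterministic laws, the possibilities are the values of the next bit. For coins, they are ranges of frequencies, and Chebyshev's inequality lets Nature bring about the chosen one with high probability. A frequentist who wants a computable prior that satisfies CCP or M-CCP must therefore give up some computable biases, keeping only those on a uniformly computable list.
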